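# Optimal Rates for Non-Convex Optimization with Lipschitz Hessians in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of exact gradients needed to find an $\epsilon$-critical point of a non-convex function whose gradient and Hessian are Lipschitz in a general norm. In the Euclidean norm the answer is $\Theta(\epsilon^{-7/4})$. We show that normalized momentum with an extrapolated query point attains this rate in every UMD space. The dimension-free complexity of deterministic methods is therefore $\Theta(\epsilon^{-7/4})$ in all $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$. For the $\ell_1$, $\ell_\infty$, nuclear and spectral norms we give explicit methods that lose only logarithmic factors in the dimension, even though smooth convex problems admit no polynomial acceleration in $\ell_\infty$. Some condition on the norm is necessary: we construct a norm in dimension $\mathrm{poly}(1/\epsilon)$ in which even convex quadratics require $\Omega(\epsilon^{-2})$ queries.

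## 1 Steepest Descent and Lipschitz Hessians

Several widely used optimizers can be viewed as steepest descent in a non-Euclidean norm. Sign-based updates correspond to $\ell_\infty$, and orthogonalized updates correspond to the spectral norm [3]. In any norm, if $F$ is $L$-smooth and $F(w_1)-\inf F\le\Delta$, steepest descent finds an $\epsilon$-critical point, meaning one with $\|\nabla F(w)\|_\star\le\epsilon$, using $O(L\Delta\epsilon^{-2})$ gradients.

In the Euclidean norm one can do better when the Hessian is $\rho$-Lipschitz. A line of work [1, 4, 17, 18] obtains the complexity
$$O\big(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}\big),\tag{1}$$
and Zhou [22], improving on [6], showed that deterministic methods cannot beat it. To our knowledge, no dimension-free improvement on $\epsilon^{-2}$ was known for first-order methods in other norms. Comparing norms is expensive: in $\ell_\infty^n$ it multiplies (1) by $n^{7/8}$.

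There is also a reason to doubt that an improvement exists. The bound (1) comes from acceleration, and acceleration depends on the geometry. For smooth convex minimization over a high-dimensional $\ell_p$ ball with $p\ge2$, the best error after $T$ queries is $T^{-1-2/p}$ up to logarithms [14]. Acceleration thus weakens for $p>2$ and disappears at $p=\infty$. Adaptive methods recover it if one diagonal matrix dominates the Hessian everywhere [12, 21], but the trace of that matrix can exceed $L$ by a factor polynomial in the dimension.

Our approach comes from Cutkosky and Mehta [10], who studied heavy-tailed stochastic optimization in spaces with a smooth dual norm. Following [9], they combine momentum with normalized steps and an extrapolated query point. Normalization controls Taylor remainders without an inner product, and extrapolation cancels Hessian terms. Their concentration bounds rest on a pathwise inequality originating in [8]: the norm of a sum of vectors is at most a *scalar* sum, formed by projecting each vector on the normalized running sum, plus a quadratic remainder. We use an inequality of this kind to prove descent. When the vectors are gradients and the iterate follows the normalized momentum, the scalar sum measures the decrease of the objective. This leads to three results.

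First, we show that such an inequality implies (1), even if its remainder controls the changes of direction only through a *single* quadratic form. This weak control suffices because the Hessian is almost constant over many steps.

Second, we prove the inequality in every UMD space, and we give explicit versions for $\ell_\infty$ and the spectral norm. The table lists the factor that multiplies (1), for vectors in $\mathbb R^n$ or $n\times n$ matrices.

| Norm | Factor | Update rule |
|---|---|---|
| $\ell_1$, nuclear | $O(\sqrt{\log n})$ | explicit |
| $\ell_p$, Schatten-$p$, $1<p\le2$ | $(p-1)^{-1/2}$ | explicit |
| $\ell_p$, Schatten-$p$, $2<p<\infty$ | $O(p)$ | exists by minimax |
| $\ell_\infty$ | $O(\sqrt{\log n})$ | explicit |
| spectral | $O(\log n)$ | exists by minimax |
| spectral | $O(\log^2 n)$ | explicit |

Third, we show that the conclusion fails for general norms, even if logarithmic factors in the dimension are allowed. We also show that some dependence on the dimension is unavoidable in $\ell_1$, and that no norm of large dimension allows a rate better than (1).

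The closest Euclidean analyses are the online-to-non-convex conversion of [11] and its refinement by Patitucci, Jiang and Mokhtari [18]. Like us, they choose steps by online learning and return an averaged point, and [18] uses a half-step extrapolation. The main new ingredient here is the weaker remainder, together with the rules that control it.

**Paper Organization:** Section 1.1 fixes notation. Section 2 presents the algorithm and treats smooth dual norms. Section 3 treats the remaining norms, and Section 4 gives the lower bounds.

### 1.1 Setup and assumptions

Let $\mathcal B$ be a finite-dimensional real normed space with dual norm $\|\cdot\|_\star$. For $g\in\mathcal B^\star$, let $d(g)$ be a unit vector with $\langle g,d(g)\rangle=\|g\|_\star$. For a linear map $H:\mathcal B\to\mathcal B^\star$, write $\|H\|$ for its operator norm. The Euclidean norm is $|\cdot|$.

The objective $F$ is twice differentiable and satisfies
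$$\|\nabla^2F(x)\|\le L,\qquad \|\nabla^2F(x)-\nabla^2F(y)\|\le\rho\|x-y\|,\qquad F(w_1)-\inf F\le\Delta .$$
If $P$ is the second-order Taylor polynomial of $F$ at $w$, integration along a segment gives
$$|F(x)-P(x)|\le\tfrac\rho6\|x-w\|^3,\qquad \|\nabla F(x)-\nabla P(x)\|_\star\le\tfrac\rho2\|x-w\|^2.\tag{2}$$

A query at $x$ returns $F(x)$ and $\nabla F(x)$. We count queries, and the output counts as one. Replacing the norm by one within a constant factor changes $L,\rho,\epsilon$ by constant factors.

## 2 Normalized Momentum with Extrapolation

For $u_1,\dots,u_k\in\mathcal B$, define
$$Q(u_1,\dots,u_k)=\sup_{\|H\|\le1}\ \sum_{j=1}^k\langle Hu_j,u_j\rangle .$$
Clearly $Q\le\sum_j\|u_j\|^2$. If $\xi_j$ are independent uniform signs and $U=\sum_j\xi_ju_j$, then $\sum_j\langle Hu_j,u_j\rangle=\mathbb E\langle HU,U\rangle$. Hence we also have
$$Q(u_1,\dots,u_k)\le\mathbb E_\xi\Big\|\sum_j\xi_ju_j\Big\|^2.\tag{3}$$
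The second bound can be much smaller. For $k$ distinct basis vectors of $\ell_\infty$ it equals $1$, while the first equals $k$.

A *normalization rule* reads $g_1,\dots,g_k\in\mathcal B^\star$ in order. After reading $g_j$ it outputs a vector $d_j$ with $\|d_j\|\le1$. Throughout, we write
$$d_0=0,\qquad u_j=d_j-d_{j-1},\qquad m_j=g_1+\dots+g_j .$$

**Definition.** Let $\beta\ge1$. A norm is *$\beta$-stable* if for every $k\ge1$ and $\lambda>0$ there is a normalization rule such that, for all $g_1,\dots,g_k$,
$$\|m_k\|_\star+\lambda\,Q(u_1,\dots,u_k)\ \le\ \sum_{j=1}^k\langle g_j,d_j\rangle+\lambda\beta^2.\tag{4}$$

---

**Algorithm 1: Normalized Momentum with Half-Step Extrapolation**

**Input:** initial point $w_1$, accuracy $\epsilon$, radius $r$, epoch length $k$.

Set $\eta=r/k$, and take a rule satisfying (4) with $\lambda=\eta L/4$. For epochs $t=1,2,\dots$:

1. Reset the rule and set $x_0=w_t$.
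2. For $j=1,\dots,k$:
   - Set $y_j=x_{j-1}-\frac\eta2d_{j-1}$ and $g_j=\nabla F(y_j)$.
   - Give $g_j$ to the rule, receive $d_j$, and set $x_j=x_{j-1}-\eta d_j$.
3. Set $w_{t+1}=x_k$ and $\bar y_t=\frac1k\sum_jy_j$.
4. If $\|\nabla F(\bar y_t)\|_\star\le\epsilon$, return $\bar y_t$.

---

A single normalized step of length $r$ pays $Lr^2/2$ for curvature [10, Lemma 1]. The following Lemma shows that an epoch reduces this cost by a factor $k^2/\beta^2$.

**Lemma 1.** *Every epoch of Algorithm 1 satisfies*
$$F(w_{t+1})\le F(w_t)-r\|\nabla F(\bar y_t)\|_\star+\frac{\beta^2Lr^2}{2k^2}+2\rho r^3 .$$

**Theorem 2.** *Suppose the norm is $\beta$-stable. Let $0<r\le\sqrt{\epsilon/(8\rho)}$ and $k=\lceil\beta\sqrt{2Lr/\epsilon}\rceil$. Then each epoch except the last decreases $F$ by at least $\epsilon r/2$, and Algorithm 1 returns an $\epsilon$-critical point within $(1+\frac{2\Delta}{\epsilon r})(k+1)$ queries. For $r=\min\{\sqrt{\epsilon/(8\rho)},\Delta/\epsilon\}$, this number is*
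$$O\left(\frac{\beta\Delta L^{1/2}\rho^{1/4}}{\epsilon^{7/4}}+\frac{\Delta\rho^{1/2}}{\epsilon^{3/2}}+\frac{\beta\sqrt{L\Delta}}{\epsilon}+1\right),$$
*where the implied constant is absolute.*

The first term dominates when $\epsilon\le\min\{L^2/\rho,(\Delta^2\rho)^{1/3}\}$.

In the spaces considered in [10], a stable rule is obtained by clipping the momentum. Their assumption that the dual norm is $(2,C)$-smooth is equivalent, by convex duality, to the hypothesis below.

**Theorem 3.** *Suppose $\frac12\|\cdot\|^2$ is $\frac1C$-strongly convex with respect to $\|\cdot\|$. Then the rule*
$$d_j=\min\Big\{1,\frac{\|m_j\|_\star}{2C\lambda}\Big\}\,d(m_j)$$
*satisfies (4) with $\beta^2=C$.*

The hypothesis holds with $C=1/(p-1)$ in $\ell_p$ and Schatten-$p$ for $1<p\le2$ [2]. For $n\ge3$ and $p=1+1/\log n$, these norms are within a factor $e$ of the $\ell_1$ and nuclear norms. This gives the first two rows of the table.

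*Proof of Lemma 1.* Let $H=\nabla^2F(w_t)$, and let $P$ be the Taylor polynomial at $w_t$. All the points $x_j$, $y_j$ and $\bar y_t$ are within distance $r$ of $w_t$. By (2), the errors $e_j=g_j-\nabla P(y_j)$ satisfy $\|e_j\|_\star\le\rho r^2/2$.

The midpoint of $x_{j-1}$ and $x_j$ is $y_j-\frac\eta2u_j$. The midpoint rule is exact for quadratics, so
$$P(x_j)-P(x_{j-1})=-\eta\langle g_j-e_j,d_j\rangle+\frac{\eta^2}2\langle Hu_j,d_j\rangle .$$
Since $H$ is symmetric,
$$2\langle Hu_j,d_j\rangle=\langle Hd_j,d_j\rangle-\langle Hd_{j-1},d_{j-1}\rangle+\langle Hu_j,u_j\rangle .$$
The first two terms telescope, and the last terms sum to at most $LQ$, where $Q=Q(u_1,\dots,u_k)$. Applying (4) with $\lambda=\eta L/4$ gives
$$\begin{aligned}
P(x_k)-P(x_0)&\le-\eta\sum_j\langle g_j,d_j\rangle+\frac{\eta^2L}4(1+Q)+\frac{\rho r^3}2\\
&\le-\eta\|m_k\|_\star+\frac{\eta^2L}4(1+\beta^2)+\frac{\rho r^3}2 .
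\end{aligned}$$

Because $\nabla P$ is affine, $m_k/k=\nabla P(\bar y_t)+\frac1k\sum_je_j$. Thus $\|m_k/k-\nabla F(\bar y_t)\|_\star\le\rho r^2$, and so
$$\eta\|m_k\|_\star\ge r\|\nabla F(\bar y_t)\|_\star-\rho r^3 .$$
Finally, $P(x_0)=F(w_t)$ and $F(x_k)\le P(x_k)+\rho r^3/6$. Combine these bounds and use $\beta\ge1$. ∎

*Proof of Theorem 2.* The parameters ensure $2\rho r^2\le\epsilon/4$ and $\beta^2Lr/(2k^2)\le\epsilon/4$. By Lemma 1, an epoch with $\|\nabla F(\bar y_t)\|_\star>\epsilon$ decreases $F$ by at least $\epsilon r/2$. There are at most $2\Delta/(\epsilon r)$ such epochs, and every epoch makes $k+1$ queries. When $r\le\Delta/\epsilon$, the total is at most
$$\frac{3\Delta}{\epsilon r}\Big(\beta\sqrt{2Lr/\epsilon}+2\Big).$$
Substituting $1/r=\max\{\sqrt{8\rho/\epsilon},\epsilon/\Delta\}$ finishes the proof. ∎

*Proof of Theorem 3.* This is the usual argument for following a regularized leader. The vector $d_j$ maximizes $\phi_j(x)=\langle m_j,x\rangle-C\lambda\|x\|^2$ over the unit ball, and $\phi_j$ is $2\lambda$-strongly concave. Therefore
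$$\phi_j(d_j)=\phi_{j-1}(d_j)+\langle g_j,d_j\rangle\le\phi_{j-1}(d_{j-1})-\lambda\|u_j\|^2+\langle g_j,d_j\rangle .$$
Sum over $j$, and use $\phi_0(d_0)=0$, $\phi_k(d_k)\ge\|m_k\|_\star-C\lambda$ and $Q\le\sum_j\|u_j\|^2$. ∎

Since the objective decreases from epoch to epoch, we also obtain a guarantee for convex functions.

**Corollary 4.** *Suppose the norm is $\beta$-stable, $F$ is convex, and every $w$ with $F(w)\le F(w_1)$ is within distance $R$ of a minimizer. For $0<\gamma\le LR^2/2$, a point with $F(w)-\min F\le\gamma$ can be found in*
$$O\left(\beta\sqrt{\frac{LR^2}\gamma}\Big(1+\frac{\rho R^3}\gamma\Big)^{1/4}+\sqrt{\frac{\rho R^3}\gamma}\right)$$
*queries.*

*Proof.* Start at a point of the sublevel set whose suboptimality is at most $G$. Apply Theorem 2 with $\epsilon=G/(4R)$ and $r=\min\{R,\sqrt{\epsilon/(8\rho)}\}$. Every epoch starts in the sublevel set, so the output is within $2R$ of a minimizer. By convexity, its suboptimality is at most $2R\epsilon=G/2$. Keep the better of the output and the starting point.

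This stage costs $O(\beta\sqrt{LR^2/G}\sqrt{R/r}+R/r)$ queries, where $R/r=\max\{1,\sqrt{32\rho R^3/G}\}$. Begin with $G=LR^2/2$, halve $G$ repeatedly, and sum the geometric series. ∎

With the next section, this gives the rate $\gamma^{-3/4}$ in $\ell_\infty$ and the spectral norm, up to logarithms of the dimension. Steepest descent guarantees $\gamma^{-1}$.

## 3 Non-Smooth Dual Norms

Theorem 3 controls $\sum_j\|u_j\|^2$, and it does not apply to $\ell_p$ for $p>2$. We now use (3) instead.

The *UMD constant* of $\mathcal B$ is the least $\kappa$ such that
$$\mathbb E\Big\|\sum_js_ju_j\Big\|^2\le\kappa^2\,\mathbb E\Big\|\sum_ju_j\Big\|^2$$
for all fixed signs $s_j$ and all finite martingale difference sequences $(u_j)$. The first term need not have mean zero, as one sees by multiplying the whole sequence by an independent random sign. For $p\ge2$, the constant is at most $p-1$ in $\ell_p$, by Burkholder's theorem [16], and it is $O(p)$ in Schatten-$p$ [20]. Taking $p$ of order $\log n$ gives $O(\log n)$ for the spectral norm. UMD spaces were previously used to obtain adaptive regret bounds in [13].

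**Theorem 5.** *A norm with UMD constant $\kappa$ is $\kappa$-stable.*

The idea is to output a forecast of the final normalized momentum $d(m_k)$. Successive forecasts form a martingale in the unit ball.

*Proof.* Fix $k$ and $\lambda$. A rule $D$ assigns a point of the unit ball to each sequence of between $1$ and $k$ dual vectors. The set of rules is convex, and it is compact in the product topology. For $\omega=(g_1,\dots,g_k)$, put
$$\Phi(D,\omega)=\|m_k\|_\star-\sum_j\langle g_j,d_j\rangle+\lambda\,\mathbb E_\xi\Big\|\sum_j\xi_ju_j\Big\|^2 .$$
This is a continuous convex function of finitely many coordinates of $D$. By (3), it suffices to find a rule with $\Phi(D,\omega)\le\lambda\kappa^2$ for every $\omega$. By compactness, it suffices to do so for each finite set $\Omega$ of sequences. By the minimax theorem, it then suffices to find, for each distribution $\pi$ on $\Omega$, a rule with $\mathbb E_\pi\Phi\le\lambda\kappa^2$.

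Given $\pi$, take
$$d_j=\mathbb E_\pi[\,d(m_k)\mid g_1,\dots,g_j\,]\qquad(1\le j\le k),$$
with $d_j=0$ on prefixes of probability zero. These vectors lie in the unit ball, and
$$\mathbb E_\pi\sum_j\langle g_j,d_j\rangle=\mathbb E_\pi\sum_j\langle g_j,d(m_k)\rangle=\mathbb E_\pi\|m_k\|_\star .$$
Moreover, $d_1,\dots,d_k$ is a martingale, so
$$\mathbb E_\pi\mathbb E_\xi\Big\|\sum_j\xi_ju_j\Big\|^2\le\kappa^2\,\mathbb E_\pi\|d_k\|^2\le\kappa^2 .$$
Hence $\mathbb E_\pi\Phi\le\lambda\kappa^2$. ∎

The rule in Theorem 5 is deterministic and makes no queries, but the proof gives no efficient way to evaluate it. For $\ell_\infty$ and the spectral norm we have explicit rules. Both take the form
$$d_j=\operatorname*{argmax}_{\|x\|\le1}\ \langle g_j,x\rangle-\tfrac12N_{j-1}(x-d_{j-1}),\tag{5}$$
where $N_j$ is a positive definite quadratic form that grows in the directions in which the output has moved. The first is a version of the diagonal update of Ene, Nguyen and Vladu [12], and it takes $O(n)$ operations per step.

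**Theorem 6.** *In $\ell_\infty^n$, let $N_j(z)=\sum_ia_{j,i}z_i^2$, where*
$$a_{0,i}=\frac{10\lambda}n,\qquad a_{j,i}=a_{j-1,i}\Big(1+\frac{u_{j,i}^2}8\Big).$$
*Then the rule (5) satisfies (4) with $\beta^2=5+20\log n$.*

For matrices there is no fixed basis in which to count movement. We instead maintain nested subspaces, in the manner of Cuculescu's projections [7]. Rectangular matrices can be padded with zeros, so we treat only square ones.

---

**Algorithm 2: Normalization Rule for the Spectral Norm**

**Input:** dimension $n$, parameter $\lambda$.

Set $h=1+\lceil\log_2(n+1)\rceil$ and $a=96\lambda h^2/n$. Maintain subspaces $\mathbb R^n=V_0\supseteq V_1\supseteq\cdots$ and matrices $M_0,M_1,\dots$. Initially $V_\ell=\{0\}$ for $\ell\ge1$, and every $M_\ell$ is zero. Let $B_\ell$ be the orthogonal projection onto $V_\ell\cap V_{\ell+1}^\perp$, and let $A=a\sum_\ell2^\ell B_\ell$. A second copy of this structure defines $A'$.

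For $j=1,\dots,k$:

1. Compute $d_j$ from (5), with $N_{j-1}(z)=\operatorname{tr}(zAz^\top)+\operatorname{tr}(z^\top A'z)$.
2. For every $\ell$, add $B_\ell u_j^\top u_jB_\ell$ to $M_\ell$.
3. While there are an $\ell$ and a unit vector $v\in V_\ell\cap V_{\ell+1}^\perp$ with $v^\top M_\ell v\ge8$, enlarge $V_{\ell+1}$ by the span of $v$.
4. Apply steps 2 and 3 to the second copy, with $u_j^\top$ in place of $u_j$.

---

**Theorem 7.** *For the spectral norm on $n\times n$ matrices, Algorithm 2 satisfies (4) with $\beta^2=192h^2(h^2+12)$.*

Each step consists of one convex program and some eigenvalue computations. Theorems 6 and 7 are proved in Appendix A.

## 4 Lower Bounds

We first record that the rate in Theorem 2 cannot be improved in any geometry.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Suppose $\epsilon\le c\min\{L^2/\rho,(\Delta^2\rho)^{1/3}\}$. In every normed space of sufficiently large dimension, every deterministic algorithm needs at least $c\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}$ queries to find an $\epsilon$-critical point of some function satisfying the assumptions of Section 1.1.*

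The Euclidean case is due to Zhou [22], and Dvoretzky's theorem transfers it to other norms. We include a proof for completeness. Together, Theorems 2, 3, 5 and 8 show that for each fixed $1<p<\infty$, the dimension-free deterministic complexity in $\ell_p$ and Schatten-$p$ is
$$\Theta\big(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4}\big)$$
in this range of $\epsilon$.

Since every norm in our table costs at most a logarithmic factor, one might expect the same for all norms. The next Theorem rules this out.

**Theorem 9.** *Suppose $T=\lfloor L\Delta/(20\epsilon^2)\rfloor\ge2$. There is a norm on $\mathbb R^n$, with $n=O(T^7\log T)$, in which every deterministic algorithm needs more than $T$ queries to find an $\epsilon$-critical point of some $L$-smooth convex quadratic with initial suboptimality at most $\Delta$. The same holds for $(\epsilon/2)$-critical points in $\ell_1^N$ with $N=5^n$.*

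Quadratics have $\rho=0$. In these spaces, steepest descent is therefore optimal among deterministic methods however many derivatives are assumed Lipschitz. Both proofs are in Appendix B.

## 5 Conclusion

We have determined the deterministic first-order complexity of finding critical points under a Lipschitz Hessian in all $\ell_p$ and Schatten-$p$ norms. The answer is exact up to constants for $1<p<\infty$, and up to logarithms of the dimension for $p=1$ and $p=\infty$. Acceleration survives for $p>2$ because all steps of an epoch meet nearly the same Hessian. Their total curvature is then bounded by a random signed sum, which martingale inequalities control.

Several questions remain. We do not know the sharp logarithmic factors at the endpoints, or whether $\ell_\infty$ and the spectral norm require any. Our dimension-free rules for $2<p<\infty$ are not explicit. Finally, our lower bounds do not cover randomized algorithms.

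## A Proofs for Section 3

Both explicit rules are analyzed with the same Lemma.

**Lemma 10.** *Consider the rule (5). Suppose that numbers $S_0\le\dots\le S_k$ satisfy, for all $z$ and $j$,*
$$N_0(z)\le S_0\|z\|^2,\qquad N_j(z)-N_{j-1}(z)\le(S_j-S_{j-1})\|z\|^2,$$
*and that $\sum_jN_{j-1}(u_j)\ge8(S_k-S_0)$. Then*
$$\|m_k\|_\star-\sum_j\langle g_j,d_j\rangle\le\tfrac52S_0-2S_k .$$

*Proof.* Let $x=d(m_k)$. The optimality condition for (5) gives
$$2\langle g_j,x-d_j\rangle\le N_{j-1}(x-d_{j-1})-N_{j-1}(x-d_j)-N_{j-1}(u_j).$$
Sum over $j$, using $d_0=0$ and $\|x-d_j\|\le2$. The right sides total at most $S_0+4(S_k-S_0)-8(S_k-S_0)$. ∎

*Proof of Theorem 6.* Lemma 10 applies with $S_j=\sum_ia_{j,i}$, and $S_0=10\lambda$. Put $W=\max_i\sum_ju_{j,i}^2$. We have $u_{j,i}^2/8\le1/2$, and $\log(1+s)\ge4s/5$ on $[0,1/2]$. Therefore
$$S_k\ge10\lambda\,e^{W/10-\log n}\ge10\lambda\,(1+W/10-\log n).$$
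Lemma 10 now yields
$$\|m_k\|_1-\sum_j\langle g_j,d_j\rangle\le\lambda(5+20\log n-2W).$$

Grothendieck's inequality [19] states that for vectors $U_1,\dots,U_n$ in a real Hilbert space,
$$\sum_{i,i'}H_{ii'}\langle U_i,U_{i'}\rangle\le2\|H\|_{\ell_\infty\to\ell_1}\max_i|U_i|^2 .$$
Taking $U_i=(u_{1,i},\dots,u_{k,i})$ gives $Q\le2W$, which proves (4). ∎

*Proof of Theorem 7.* We first check the hypotheses of Lemma 10. The vectors added to $V_{\ell+1}$ are orthonormal, and $M_\ell$ only increases in the semidefinite order. Hence at all times
$$\operatorname{tr}M_\ell\ge8\dim V_{\ell+1}.\tag{6}$$
In particular, step 3 terminates. If $\Pi_\ell$ is the orthogonal projection onto $V_\ell$, then
$$A=a\Big(I+\sum_{\ell\ge0}2^\ell\,\Pi_{\ell+1}\Big),$$
so $A$ also increases. Let $A_j$ be its value after step $j$. Using (6) at the end of the run,
$$\sum_j\operatorname{tr}(u_jA_{j-1}u_j^\top)=a\sum_\ell2^\ell\operatorname{tr}M_\ell\ge8(\operatorname{tr}A_k-\operatorname{tr}A_0).$$
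The same holds for the second copy. Also, $\operatorname{tr}(zEz^\top)\le\|z\|^2\operatorname{tr}E$ whenever $E\succeq0$. Thus Lemma 10 applies with $S_j=\operatorname{tr}A_j+\operatorname{tr}A_j'$.

Let $J$ be the largest index for which $V_J\ne\{0\}$ in either copy at the end. Then $S_0=2na$ and $S_k\ge2^Ja$, so
$$\|m_k\|_\star-\sum_j\langle g_j,d_j\rangle\le96\lambda h^2\big(5-2^{J+1}/n\big).\tag{7}$$

Next we show that the final $M_\ell$ has spectral norm at most $12h^2$. Let $B_{\ell,j}$ be the value of $B_\ell$ at the start of step $j$, and define
$$C_\ell x=(u_jB_{\ell,j}x)_{j\le k},\qquad\text{so that}\qquad C_\ell^\top C_\ell=M_\ell .$$
Divide the steps into consecutive groups $I_1,\dots,I_s$ according to the value of $V_{\ell+1}$ at the start of the step. There are $s\le n+1$ groups. Let $q_i$ be the projection onto $V_{\ell+1}^\perp$ for group $i$, and put $q_{s+1}=0$. View $C_\ell$ as an $s\times s$ block matrix, with row blocks $I_i$ and column blocks $\operatorname{range}(q_i-q_{i+1})$. It is upper triangular, because $B_{\ell,j}=B_{\ell,j}q_i$ for $j\in I_i$.

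Take $x\in\operatorname{range}(q_i)$, and let $t$ be the last step of $I_i$. At the start of step $t$, the matrix $M_\ell$ is supported on $V_\ell$, and the projection of $x$ onto $V_\ell$ is orthogonal to $V_{\ell+1}$. The stopping condition in step 3 therefore gives $x^\top M_\ell x\le8|x|^2$ at that time. Since $\|u_t\|\le2$,
$$\sum_{j\le t}|u_jB_{\ell,j}x|^2\le12|x|^2 .$$
So every corner of $C_\ell$, formed by the row blocks $\le i$ and column blocks $\ge i$, has norm at most $\sqrt{12}$.

The upper triangle splits into the diagonal and $\lceil\log_2s\rceil$ further layers. A layer consists of the rectangles (left half) $\times$ (right half) over all dyadic intervals of one length. Within the diagonal or any one layer, the pieces use disjoint rows and columns, and each lies in a corner. Hence $C_\ell$ has norm at most $\sqrt{12}\,h$, as claimed.

Since $\sum_{\ell\le J}B_{\ell,j}=I$, we have $(u_jx)_j=\sum_{\ell\le J}C_\ell x$. It follows that
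$$\Big\|\sum_ju_j^\top u_j\Big\|\le12h^2(J+1)^2,$$
and the second copy gives the same bound for $\sum_ju_ju_j^\top$.

By the non-commutative Grothendieck inequality [15, 19], every bilinear form $\mathsf H$ on complex matrices with the spectral norm satisfies
$$\Big|\sum_j\mathsf H(u_j,u_j)\Big|\le\|\mathsf H\|\Big(\Big\|\sum_ju_j^*u_j\Big\|+\Big\|\sum_ju_ju_j^*\Big\|\Big).$$
Splitting matrices into real and imaginary parts shows that complexifying a real form multiplies its norm by at most $4$. Thus $Q\le96h^2(J+1)^2$.

Put $y=J+1-\log_2n$. Then $(J+1)^2\le2h^2+2y_+^2$, and $2y_+^2-2^y\le19$ for all real $y$. Adding $\lambda Q$ to (7) gives
$$\|m_k\|_\star+\lambda Q-\sum_j\langle g_j,d_j\rangle\le96\lambda h^2(2h^2+24),$$
which is (4). ∎

## B Proofs for Section 4

In this section the initial point is $0$. The following observation moves lower bounds between spaces.

**Lemma 11.** *Let $E:\mathcal B\to\mathcal B'$ be linear with norm at most $1$, and suppose $\|E^\top g\|_\star\ge\frac12\|g\|_\star$ for all $g$. Then a lower bound for finding $2\epsilon$-critical points in $\mathcal B'$ holds for finding $\epsilon$-critical points in $\mathcal B$, with the same $L,\rho,\Delta$.*

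*Proof.* If $f$ satisfies the assumptions on $\mathcal B'$, then $f\circ E$ satisfies them on $\mathcal B$. A query to $f\circ E$ can be answered with one query to $f$. If $w$ is $\epsilon$-critical for $f\circ E$, then $Ew$ is $2\epsilon$-critical for $f$. ∎

*Proof of Theorem 8.* By Dvoretzky's theorem applied to $\mathcal B^\star$, Lemma 11 is available for any fixed Euclidean space $\mathcal B'$ once $\dim\mathcal B$ is large enough. It therefore suffices to treat the Euclidean case. As in [22], we use a chain of blocks.

Let $\Lambda$ be the Laplacian of the path on $3\ell$ vertices, and let $M=I+18\ell^2\Lambda$. Let $a$ and $b$ be the indicators of the first and last $\ell$ vertices, scaled to unit length.

Suppose $v\ge0$ has coordinate sum $\sigma$, and let $z=M^{-1}v$. Examining a smallest coordinate shows that $z\ge0$. Summing the equations $Mz=v$ shows that $z$ has coordinate sum $\sigma$. Summing only the first $i$ equations gives $18\ell^2|z_i-z_{i+1}|\le\sigma$. Every coordinate of $z$ is thus within $\sigma/(6\ell)$ of the mean $\sigma/(3\ell)$. Together with $M\succeq I$, this shows that for $\alpha,\alpha'\ge0$,
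$$\langle b,M^{-1}(\alpha a+\alpha'b)\rangle\ge\frac{\alpha+\alpha'}6,\qquad0\le\langle a,M^{-1}(\alpha a+\alpha'b)\rangle\le\alpha+\alpha'.\tag{8}$$

Fix a smooth non-decreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1/40,\infty)$. Let $\chi=1+\tanh$. For blocks $z_1,\dots,z_K\in\mathbb R^{3\ell}$, define
$$f(z)=\sum_{i=1}^K\Big(\tfrac12z_i^\top Mz_i-\psi_i\,\chi(\langle a,z_i\rangle)\Big),\qquad\psi_1=1,\quad\psi_i=\psi(\langle b,z_{i-1}\rangle).$$
The non-quadratic terms have bounded derivatives and depend on disjoint sets of orthonormal functionals. Hence $f$ is $O(\ell^2)$-smooth and has an $O(1)$-Lipschitz Hessian. Also, $f(0)-\inf f\le2K$.

Suppose $|\nabla f(z)|\le1/40$ and $\psi_i=1$. Then $Mz_i=\alpha a+\alpha'b+e$, where $\alpha=\chi'(\langle a,z_i\rangle)$, $\alpha'\ge0$ and $|e|\le1/40$. If $\langle b,z_i\rangle<1/40$, then (8) gives $\alpha+\alpha'<0.3$ and $|\langle a,z_i\rangle|\le1$. This contradicts $\chi'\ge0.4$ on $[-1,1]$. By induction on $i$, every $(1/40)$-critical point has $\langle b,z_K\rangle>0$.

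A sequence of queries is *zero-respecting* if each query is supported on the union of the supports of earlier gradients. Order the coordinates block by block. The matrix $M$ is tridiagonal, and $\psi(0)=\psi'(0)=0$. The largest revealed index can therefore advance through the middle third of a block by only one coordinate per query. So a zero-respecting sequence needs at least $K\ell$ queries to reach a $(1/40)$-critical point.

The resisting oracle of [5, Proposition 1 and its proof] extends this bound to deterministic algorithms. It states that, for any such algorithm and horizon $T$, there is a matrix $U$ with orthonormal columns and $T$ more rows than columns, such that the first $T$ queries to $f(U^\top\cdot)$ are zero-respecting after multiplication by $U^\top$.

Finally, rescale $f$ to $80\epsilon s\,f(\cdot/s)$, with
$$s=C_1\sqrt{\epsilon/\rho},\qquad\ell=\big\lfloor c_1\sqrt{Ls/\epsilon}\big\rfloor,\qquad K=\big\lfloor\Delta/(160\epsilon s)\big\rfloor .$$
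For suitable absolute constants $C_1,c_1$, this function satisfies the assumptions of Section 1.1. The restriction on $\epsilon$ ensures $\ell,K\ge1$. Finding a $2\epsilon$-critical point then takes $K\ell=\Omega(\Delta L^{1/2}\rho^{1/4}\epsilon^{-7/4})$ queries. ∎

*Proof of Theorem 9.* Put $b=1800T^3$ and $\theta=1/(30T)$, so that $2T/b=\theta^2$. Consider the complete $b$-ary tree of depth $T$. Assign a Euclidean unit vector $a_v\in\mathbb R^n$ to each vertex so that $|\langle a_v,a_{v'}\rangle|\le1/b$ whenever $v\ne v'$. Normalized random sign vectors achieve this with $n=O(b^2T\log b)=O(T^7\log T)$, by Hoeffding's inequality and a union bound.

For each root-to-leaf path $\omega$, let $z_\omega=\sum_{v\in\omega}a_v$, and note that $|z_\omega|\le2\sqrt T$. Define
$$\|g\|_\star=\max\Big\{|g|,\ \max_\omega|\langle g,z_\omega\rangle|\Big\}.$$
The primal unit ball is the convex hull of the Euclidean unit ball and the vectors $\pm z_\omega$. This norm does not depend on the algorithm.

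We now choose a path in response to the queries $x_1,\dots,x_T$. Let $v_0$ be the root and $c_0=a_{v_0}$. On receiving $x_t$, let $\Pi$ be the orthogonal projection onto $\operatorname{span}(x_1,\dots,x_t)$. The Gram matrix of the children of $v_{t-1}$ has norm at most $2$, so their values $|\Pi a_v|^2$ sum to at most $2T$. Choose a child $v_t$ with $|\Pi a_{v_t}|\le\theta$, and put $c_t=a_{v_t}-\Pi a_{v_t}$.

Set $c_{T+1}=0$ and $\varphi_t=c_{t-1}-c_t$. Define
$$F(x)=\frac12\sum_{t=1}^{T+1}\langle\varphi_t,x\rangle^2-\langle c_0,x\rangle=\frac12\sum_{t=1}^{T+1}\big(\langle\varphi_t,x\rangle-1\big)^2-\frac{T+1}2 .$$
We have $\langle\varphi_s,x_t\rangle=0$ for $s>t$. The value and gradient at $x_t$ thus depend only on $c_0,\dots,c_t$, so each query can be answered when it is made. Also, $F(0)-\inf F\le(T+1)/2$.

We need two estimates. First, the matrix with columns $c_0,\dots,c_T$ has all its singular values in $[0.9,1.1]$. Indeed, the Gram matrix of the $a_{v_t}$ is within $T/b$ of the identity, and the corrections $\Pi a_{v_t}$ have total Frobenius norm at most $\theta\sqrt T\le1/30$. Second, for every path $\omega$ and every $0\le t\le T$,
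$$\big|\langle c_t,z_\omega\rangle-\mathbf 1[v_t\in\omega]\big|\le\frac{T+1}b+2\theta\sqrt T\le\frac1{10\sqrt T}.\tag{9}$$
The vector of these $T+1$ errors has Euclidean norm at most $0.15$.

Since $\nabla^2F$ is positive semidefinite, its norm is the maximum of the convex function $\sum_t\langle\varphi_t,x\rangle^2$ over the unit ball. For $|x|\le1$, the first estimate bounds this function by $2.2^2$. For $x=\pm z_\omega$, extend the sequence $\mathbf 1[v_t\in\omega]$ by $0$ at $t=T+1$. It changes value exactly once, so (9) gives the bound $1.3^2$. Hence $F$ is $5$-smooth.

For $t\le T$, the gradient has the form $\nabla F(x_t)=\sum_{s=0}^t\alpha_sc_s$ with $\sum_s\alpha_s=-1$. Applying the first estimate, and then (9) with the chosen path, gives
$$\|\nabla F(x_t)\|_\star\ge\max\{0.9|\alpha|,\ 1-0.15|\alpha|\}>\tfrac12 .$$
Now rescale $F$ to $\frac{Ls^2}5F(\cdot/s)$ with $s=10\epsilon/L$. The result is $L$-smooth, and its initial suboptimality is at most $10\epsilon^2(T+1)/L\le\Delta$. None of the first $T$ queries is $\epsilon$-critical.

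For the last claim, take a $\frac12$-net of the primal unit sphere with at most $N=5^n$ points. Let $E:\ell_1^N\to\mathbb R^n$ send the basis vectors onto this net. Then $\|E\|\le1$ and $\|E^\top g\|_\infty\ge\frac12\|g\|_\star$. Composition with $E$ preserves convex quadratics, so Lemma 11 completes the proof. ∎
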